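# Density-valued time series: Sharp error probabilities for density-on-density regression under arithmetic ρ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how reliably the regression operator of a density-valued time series can be estimated at a given density. The series is stationary and bounded in the Bayes norm, its regression operator is a contraction, and its ρ-mixing coefficients are at most $Ak^{-a}$ with $a>1$. The densities are either observed or estimated with negligible error. Let $N_h$ be the number of dates needed to reach an accuracy of order $h$, and suppose that $N_h=o(N)$ and that $N_h$ grows at least as a power of the number $N$ of available dates. When $N=O(N_h\log N)$, the logarithm of the minimax error probability is of order $-N/N_h$. When $N/(N_h\log N)\to\infty$, it is asymptotic to
$$-\frac{a}{2\log 2}\left\{\log^2N-\log^2(N_h\log N)\right\}.$$
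The upper and lower bounds hold at accuracies whose ratio is arbitrarily close to one. A median of kernel estimators attains the upper bound. For observed densities and $N/N_h$ of polynomial order, we also find the exponent of the Bayes Nadaraya-Watson estimator with its best deterministic bandwidth, and we show when it is suboptimal. The proofs yield the exact worst-case logarithmic tail of bounded, centred, arithmetically ρ-mixing sums at level $N^\gamma$, $1/2<\gamma<1$, which has a phase transition at $\gamma=3/5$.

*Short Run Title*: Error probabilities under ρ-mixing

## 1 Introduction

Time series of probability density functions (PDFs) arise in demography, epidemiology and finance. The Bayes Hilbert space (van den Boogaart et al., 2014) gives PDFs a linear structure, so the kernel methods of functional data analysis (Ferraty and Vieu, 2006) apply to them. Ferraty and Shang (2025) studied the model $f_{t+1}=m(f_t)\oplus\epsilon_t$ in this space. They assumed that $m$ is a contraction, that $\epsilon_t$ is centred given $f_t$, and that the process is ρ-mixing with $\rho_f(k)=O(k^{-a})$. Their rate for the Bayes Nadaraya-Watson (NW) estimator at a PDF $f$ is
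$$O(h)+O\{\delta_N\pi_f(h)^{-1/2}\}+O_P\big[\{N^{a/(1+a)}\pi_f(h)\}^{-1/2}\big].\tag{1}$$
Here $h$ is the bandwidth, $\pi_f$ is the small ball probability, and $\delta_N$ is the error made in estimating the PDFs.

The exponent $a/(1+a)$ suggests that dependence reduces the effective number of dates. A routine variance calculation shows that it can be replaced by one (see Remark 1). The mixing exponent acts instead on the probability with which a bound such as (1) holds. We determine how small this probability of error can be made, by any estimator and by the NW estimator.

For ρ-mixing sequences, the closest earlier result that we know is the Rosenthal inequality of Shao (1995). For bounded, centred variables and an arithmetic rate, it implies that a sum of $N$ terms exceeds $N^\gamma$, $\gamma>1/2$, with probability smaller than every power of $N$. It does not identify this probability. Under arithmetic strong mixing, the tails are polynomial (Rio, 2017), and Dedecker et al. (2018) showed that such bounds are optimal. Under geometric strong mixing, Merlevède et al. (2009) obtained Bernstein-type bounds.

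On the statistical side, Mas (2012) gave lower bounds for the mean squared error in functional regression with independent data. Devroye et al. (2016) studied the confidence levels at which a mean can be estimated with sub-Gaussian accuracy. Medians of block estimators go back to Nemirovsky and Yudin (1983). They were applied to mixing data by Lerasle and Oliveira (2011), and to kernel regression by Ben-Hamou and Guyader (2023) for independent data and by Lovas and Tukora (2026) for strongly mixing data. We are not aware of a lower bound on error probabilities under arithmetic ρ-mixing.

Our upper bounds develop the dyadic doubling argument used for ρ-mixing since Ibragimov (1975), and they are related to the Cantor-like blocking of Merlevède et al. (2009). Our lower bounds use rare, long episodes of atypical behaviour, as do the examples of Bryc and Dembo (1996) and Dedecker et al. (2018). Maximal correlation is sensitive to events of arbitrarily small probability, so each long episode has to be concealed among more frequent shorter ones. The probability cost of this concealment turns out to match the doubling argument exactly.

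Section 2 gives the model, the estimators and the three theorems. Section 3 applies them to two families of small ball probabilities, and Section 4 concludes. All proofs are in the appendices.

## 2 Error probabilities in density-on-density regression

### 2.1 Bayes Hilbert space

Let $\mathcal B_2(I)$ be the set of PDFs on a compact interval $I$ that are bounded above and away from zero. The map $\mathrm{clr}(g)=\log g-|I|^{-1}\int_I\log g$ identifies it with a linear subspace of $\mathcal L^2(I)$. Perturbation $\oplus$, subtraction $\ominus$, powering $\odot$ and the norm $\|\cdot\|_{\mathcal B}$ then become the usual operations and norm. Expectations of random PDFs are taken through this map.

### 2.2 Model and estimation

#### 2.2.1 Regression model and dependence structure

Fix a PDF $f$, and constants $a>1$, $A\ge1$, $\lambda\in(0,1)$ and $R,r,u_0>0$. Let $\mathcal F$ be a set of PDFs within distance $R$ of $f$. We require only that $\mathcal F$ contain a segment $\{f\oplus(s\odot e):|s|\le2r\}$ with $\|e\|_{\mathcal B}=1$. Let $\pi:(0,u_0]\to(0,1)$ be nondecreasing, with $\pi(u)\to0$ as $u\to0$.

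For a sequence $\{Y_t\}$, let $\rho_Y(k)$ be the supremum over $t$ of the maximal correlation between $\sigma(Y_s:s\le t)$ and $\sigma(Y_s:s\ge t+k)$ (Bradley, 2005). We denote by $\mathcal P$ the class of processes satisfying the following hypotheses.

- **(H1)** $\{f_t\}_{t\in\mathbb Z}$ is strictly stationary and $\mathcal F$-valued, and $\rho_f(k)\le Ak^{-a}$ for all $k\ge1$.
- **(H2)** $f_{t+1}=m(f_t)\oplus\epsilon_t$, where $\mathrm E(\epsilon_t\mid f_t)=\mathbf 0_{\mathcal B}$ and $m$ is $\lambda$-Lipschitz on $\mathcal B_2(I)$.
- **(H3)** $P(\|f_1\ominus f\|_{\mathcal B}<u)\ge\pi(u)$ for all $u\in(0,u_0]$.

We observe $\boldsymbol X_1,\dots,\boldsymbol X_{N+1}$. Given the process, these are independent, and $\boldsymbol X_t$ is an independent sample of size $n=n_N$ from $f_t$. We also allow the PDFs to be observed directly, in which case $\boldsymbol X_t=f_t$.

#### 2.2.2 Kernel estimator and its median version

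Let $\widehat f_t=\Phi_N(\boldsymbol X_t)$ be an estimator of $f_t$, with $\widehat f_t=f_t$ for observed PDFs. We may assume that $\|\widehat f_t\ominus f\|_{\mathcal B}\le R$, since projecting onto this ball does not increase the error. The kernel $K_{\rm reg}$ takes values in $[c_K,1]$ on $[0,1]$, for some $c_K>0$, and vanishes elsewhere. For a bandwidth $b$ and a set $\mathcal I$ of dates, put
$$\widehat m_{\mathcal I}=\bigoplus_{t\in\mathcal I}\frac{W_t}{\sum_{s\in\mathcal I}W_s}\odot\widehat f_{t+1},\qquad W_t=K_{\rm reg}\big(b^{-1}\|\widehat f_t\ominus f\|_{\mathcal B}\big),$$
with $\widehat m_{\mathcal I}=f$ if all the weights vanish. The Bayes NW estimator $\widehat m_{N,b}$ corresponds to $\mathcal I=\{1,\dots,N\}$.

For a target accuracy $h=h_N$, define
$$N_h=\frac1{h^2\pi(h)},\qquad J_N=\frac N{N_h},\qquad c_a=\frac a{2\log2}.$$
Fix a tolerance $\nu\in(0,\lambda)$ and take $b=(1+\nu/8)h$. Let $M=\lceil C_1N_h\rceil$, where the constant $C_1$ is specified in Appendix C.3. Put $G=\min\{\lfloor N/M\rfloor,\lfloor\log_4M\rfloor\}$, and let $B$ be the largest multiple of $G$ not exceeding $N/M$.

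Compute $\widehat m_{\mathcal I}$ on each of $B$ consecutive blocks of $M$ dates. For each block estimator, find the smallest closed ball centred at it that contains more than half of the block estimators. The *median estimator* $\check m_N$ is a block estimator for which this radius is minimal. This is the metric median used by Hsu and Sabato (2016).

### 2.3 Asymptotic properties

Two further hypotheses concern the accuracy $h$.

- **(H4)** $\mathrm E_g\|\Phi_N(\boldsymbol X)\ominus g\|_{\mathcal B}^2\le\delta_N^2$ for every $g\in\mathcal F$, and $\delta_N^2=o\{h^2\pi(h)\}$.
- **(H5)** $h\to0$, $J_N\to\infty$ and $\liminf\log N_h/\log N>0$.

(H1) and (H2) are the dependence and contraction hypotheses of Ferraty and Shang (2025), with explicit constants and with boundedness added. (H4) is automatic for observed PDFs. Its rate condition follows from the two conditions that those authors place on $\delta_N$ in their sixth hypothesis. No regularity of $\pi$ is needed. The last part of (H5) says that the required accuracy takes at least a power of $N$ dates to reach.

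For an estimator $T$, write
$$\mathcal E_N(T,u)=\sup_{\mathcal P}P\big(\|T\ominus m(f)\|_{\mathcal B}\ge u\big),\qquad\mathcal E_N^*(u)=\inf_T\mathcal E_N(T,u).$$

**Theorem 1.** *Assume (H4)-(H5), and let $\nu\in(0,\lambda)$.*

*(i) If $J_N=O(\log N)$, there are $c,C>0$ such that, for large $N$,*
$$\mathcal E_N\{\check m_N,(\lambda+\nu)h\}\le e^{-cJ_N},\qquad\mathcal E_N^*\{(\lambda-\nu)h\}\ge e^{-CJ_N}.$$

*(ii) If $J_N/\log N\to\infty$, put $\Psi_N=c_a\{\log^2N-\log^2(N_h\log N)\}$. Then*
$$\mathcal E_N\{\check m_N,(\lambda+\nu)h\}\le e^{-\{1-o(1)\}\Psi_N},\qquad\mathcal E_N^*\{(\lambda-\nu)h\}\ge e^{-\{1+o(1)\}\Psi_N}.$$

*The lower bounds hold even when the PDFs are observed.*

Part (i) is the sub-Gaussian behaviour familiar from independent data. In part (ii), $\Psi_N\le2c_a\log N\log(J_N/\log N)=o(J_N)$. Sub-Gaussian behaviour therefore stops exactly when the error probability is required to be smaller than every power of $N$. Beyond that point, $e^{-\Psi_N}$ is, up to a factor $N^{O(1)}$, the product of the numbers $(2^j)^{-a}$ over $N_h\log N\le2^j\le N$. Each doubling of the series buys one mixing coefficient, and no estimator gains more.

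**Remark 1.** Inequality (6) below gives $\mathcal E_N\{\widehat m_{N,b},(\lambda+\nu)h\}\le C/J_N$ for $b=(1+\nu/8)h$. Thus $Nh^2\pi(h)\to\infty$ suffices for an error of order $h$, and the exponent $a/(1+a)$ in (1) is not needed. This uses only the summability of the mixing coefficients.

The next result locates the NW estimator relative to Theorem 1.

**Theorem 2.** *Assume (H4)-(H5), and let $\nu\in(0,\lambda)$. Suppose that $\log N_h/\log N\to\theta\in(0,1)$ and $\log(1/h)/\log N\to\omega\ge0$. Put*
$$\Xi=c_a\min\{(1-\theta+\omega)^2,\ 1-\theta^2\}.$$

*(i) For $b=(1+\nu/8)h$, one has $\mathcal E_N\{\widehat m_{N,b},(\lambda+\nu)h\}\le\exp[-\{\Xi-o(1)\}\log^2N]$.*

*(ii) If the PDFs are observed, then for every deterministic sequence of bandwidths $b$, one has $\mathcal E_N\{\widehat m_{N,b},(\lambda-\nu)h\}\ge\exp[-\{\Xi+o(1)\}\log^2N]$.*

In this setting $\Psi_N\sim c_a(1-\theta^2)\log^2N$. The additional term in $\Xi$ comes from one burst of about $Nh\pi(h)$ visits to $f$, all followed by the same error. Such a burst displaces a weighted average, but it affects few blocks.

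Both mechanisms are already present for partial sums. Write $\log_+z=\max(\log z,0)$.

**Theorem 3.** *Let $a>1$ and $A\ge1$.*

*(i) For each $\eta>0$, the following holds for all $N$ larger than a number depending only on $(a,A,\eta)$. Let $\{Y_t\}$ be centred random elements of a separable Hilbert space, with $\|Y_t\|\le1$, $\mathrm E\|Y_t\|^2\le\sigma^2\le1$ and $\rho_Y(k)\le Ak^{-a}$. Then, for $1\le x\le N$,*
$$\log P\Big(\Big\|\sum_{t=1}^NY_t\Big\|\ge x\Big)\le-c_a\min\Big\{\log^2x,\ \log^2N-\log_+^2\frac{\sigma^2N^2}{x^2}\Big\}+\eta\log^2N.$$

*(ii) Let $1/2<\gamma<1$. Take the supremum over strictly stationary, centred, real sequences with $|Y_t|\le1$ and $\rho_Y(k)\le Ak^{-a}$. Then*
$$\lim_{N\to\infty}\frac{-\log\sup P(\sum_{t=1}^NY_t\ge N^\gamma)}{c_a\log^2N}=\begin{cases}(2\gamma-1)(3-2\gamma),&\gamma\le3/5,\\ \gamma^2,&\gamma\ge3/5.\end{cases}$$

Below $\gamma=3/5$, the supremum is approached by a weak bias lasting for the whole sample. Above it, the supremum is approached by a strong bias lasting for about $N^\gamma$ dates.

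**Remark 2.** The least favourable processes in all three theorems depend on $N$. In Theorems 1 and 2 they take only four values in $\mathcal F$. The examples with long episodes use the fact that (H2) centres $\epsilon_t$ given $f_t$ alone. We make no claim about the narrower model with independent innovations.

## 3 Two families of small ball probabilities

Suppose that the PDFs are observed. For the two families below, the tolerance $\nu$ can be removed. One applies Theorems 1 and 2 with $h=u/(\lambda\pm\nu)$, where $u$ is the accuracy, and then lets $\nu\to0$. The table gives the limits of $-\log(\text{worst-case error probability})/(c_a\log^2N)$, for any $\tau>0$.

| $\pi(u)$ | Accuracy | Best estimator | NW, best deterministic bandwidth |
|---|---|---|---|
| $u^\tau$ | $N^{-\omega}$, $0<\omega<\frac1{\tau+2}$ | $1-(\tau+2)^2\omega^2$ | $\min[\{1-(\tau+1)\omega\}^2,\ 1-(\tau+2)^2\omega^2]$ |
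| $\exp(-u^{-\tau})$ | $\lambda(\theta\log N)^{-1/\tau}$, $0<\theta<1$ | $1-\theta^2$ | $(1-\theta)^2$ |

In the first family, the NW estimator has the optimal exponent if and only if
$$\omega\ge\frac{2(\tau+1)}{(\tau+1)^2+(\tau+2)^2}.$$
The second family is typical of infinite-dimensional processes. There the NW estimator is never optimal. Its exponent falls short by the factor $(1+\theta)/(1-\theta)$, which is unbounded as $\theta\to1$.

## 4 Conclusion

Under (H1)-(H5), the mixing exponent does not affect the attainable accuracy. It limits the attainable confidence, and Theorem 1 gives this limit with its exact constant. A median of block estimators reaches the limit, whereas the Bayes NW estimator may not.

Three questions remain. The constants in Theorem 1(i) do not match. The median estimator depends on $\pi$ and on the constants of the class, so an adaptive version would be useful. Finally, Theorem 2(ii) does not cover bandwidths chosen from the data.

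# Appendices

We write $\oplus,\ominus,\odot$ as ordinary vector operations and drop the subscript of the norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

## A Upper bounds by successive subdivision

**Lemma 1.** *Let $E_1,\dots,E_{2^l}$ be events of probability at most $p$. Suppose that, for each $i$, the maximal correlation between $\sigma(E_1,\dots,E_i)$ and $\sigma(E_{i+1},\dots,E_{2^l})$ is at most $\rho\le1/2$. Then*
$$P(\cap_iE_i)\le\max\{(2p)^{2^l},\rho\}.$$
*If moreover $(2p)^{2^{l_0}}\le\rho$ for an integer $l_0\ge0$, then $P(\cap_iE_i)\le p(2\rho)^{(l-l_0)_+}$.*

*Proof.* Let $p_j$ be the largest probability of an intersection of $2^j$ of the events. This sequence is nonincreasing. Splitting an intersection into its earlier and later halves gives $p_{j+1}\le p_j(p_j+\rho)$. While $p_j>\rho$, we have $2p_{j+1}\le(2p_j)^2$. Once $p_j\le\rho$, we have $p_{j+1}\le2\rho p_j$. Both claims follow. ∎

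For a real interval $\mathcal I$, let $S_{\mathcal I}$ be the sum of the $Y_t$ over the integers $t\in\mathcal I$, and put
$$P(L,y)=\sup_{s\in\mathbb R}P(\|S_{(s,s+L]}\|\ge y).$$

**Lemma 2.** *Let $\zeta,\eta\in(0,1)$. There are $K$, $C$ and $N_*$, depending only on $(a,A,\zeta,\eta)$, with the following property. Suppose that $N\ge N_*$, $N^\zeta\le M\le N$, $\|Y_t\|\le1$, and $\rho_Y(k)\le Ak^{-a}$ for $k\ge M$. If $x>0$ and $P(N,x)>0$, there exist $L\in[M,N]$, $T\in[1,N/L]$ and $y$ such that:*

*(a) $(x/T)(L/N)^\eta\le y\le2L$;*

*(b) $L<KM$ or $P(L,y)>N^{-\zeta}$;*

*(c) $\log P(N,x)\le-c_a\{\log^2(LT)-\log^2L\}+\eta\log N\log(N/L)+C\log N$.*

*Proof.* Fix an integer $l_0\ge0$ with $\zeta2^{l_0-1}\ge a$. Let $H_K=\sum_{j\le K}1/j$, and choose $K$ so large that
$$\log H_K\le\eta\log K,\qquad a(l_0+2)+1\le\eta\log K.$$

*One subdivision.* Suppose that $KM\le L\le N$ and $P(L,y)>0$. Cut an interval of length $L$ into $K$ pieces of length $L'=L/K$. If its sum has norm at least $y$, then for some $j\le K$ at least $j$ pieces have sums of norm at least $y/(jH_K)$. Otherwise the $j$th largest norm would be less than $y/(jH_K)$ for every $j$, and the norms would add up to less than $y$.

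At least half of these $j$ pieces have indices of the same parity. They therefore include $2^{l(j)}$ pairwise non-adjacent pieces, where $l(j)=\lfloor\log_2\lceil j/2\rceil\rfloor\ge\log_2j-2$. Let $\Pi_j$ be the supremum of the probability that $2^{l(j)}$ specified non-adjacent pieces all reach the level $y/(jH_K)$. A union bound gives $P(L,y)\le K2^K\max_j\Pi_j$. Choose a maximising $j$ and put $y'=y/(jH_K)$. Then $P(L',y')\ge\Pi_j>0$.

Suppose in addition that $P(L',y')\le N^{-\zeta}$. Non-adjacent pieces are more than $L'\ge M$ apart, so we may apply Lemma 1 with $\rho=AL'^{-a}$. For large $N$ we have $\rho\le1/2$ and $(2N^{-\zeta})^{2^{l_0}}\le N^{-a}\le\rho$. Hence
$$\Pi_j\le P(L',y')(2\rho)^{\log_2j-2-l_0}.$$
Take logarithms, and absorb the terms depending only on $K$ and $A$ into $\log N$. This gives
$$\log P(L,y)\le\log P(L',y')-2c_a\log j\log L'+\eta\log K\log N.\tag{2}$$

*Iteration.* Start from $(L_0,y_0)=(N,x)$, and subdivide until (b) first holds, say after $s\ge0$ steps with choices $j_1,\dots,j_s$. Put $L=L_s=N/K^s$, $y=y_s$ and $T=\prod_ij_i$. Then $1\le T\le N/L$ and $y=x/(TH_K^s)\ge(x/T)(L/N)^\eta$. Also $y\le L+1\le2L$, because $P(L,y)>0$. This proves (a).

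Inequality (2) applies to every step except possibly the last. For that step we use $P(L_{s-1},y_{s-1})\le1$, and the gain that we omit is at most $2c_a\log K\log N$. Thus
$$\log P(N,x)\le-2c_a\sum_{i=1}^s\log j_i\log L_i+\eta\log N\log(N/L)+C\log N.$$
Since $j_i\le K$, we have $\log L_i\ge\log L+\sum_{i'>i}\log j_{i'}$. Therefore
$$2\sum_i\log j_i\log L_i\ge2\log T\log L+\log^2T-\sum_i\log^2j_i\ge\log^2(LT)-\log^2L-\log K\log N,$$
which proves (c). ∎

## B A ρ-mixing process with rare long episodes

**Lemma 3.** *For each $\eta>0$, there are $M_*$ and $C$, depending only on $(a,\eta)$, with the following property. Let $\mu_1\ll\mu_0$ be laws on a finite set, and put $D=\log\sum_z\mu_1(z)^2/\mu_0(z)$. Let $M_*\le M\le L\le2N$, with $L$ an integer. There is a strictly stationary process $\{(Z_t,\xi_t)\}$, with $Z_t\in\{0,1\}$, such that the $\xi_t$ are independent with laws $\mu_{Z_t}$ given $Z$, and:*

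*(a) $P(Z_0=1)\le N^{-3}$;*

*(b) $\rho_\xi(k)\le(k+1)^{-a}$ for all $k\ge1$;*

*(c) $\log P(Z_0=\dots=Z_L=1)\ge-(c_a+\eta)(\log^2L-\log^2M)-DM-C\log N$.*

*Proof.* Choose $\iota\in(0,1)$ so small that, with $\Delta=\log\{2/(1+\iota)\}$, the number $c_*=(a+\iota)/(2\Delta)$ is at most $c_a+\eta$. Taking $M_*$ large also makes $N$ large.

*Construction.* Let $M_i=M(1+\iota)^i$ for $0\le i\le i_*$, where $i_*$ is the first index with $M_i\ge L+1$. Thus $M_{i_*}\le6N$ and $i_*\le C\log N$. Put
$$g(z)=c_*(\log^2z-\log^2M),\qquad\kappa=e^{-DM}N^{-2a-5},\qquad q_i=\kappa e^{-g(M_i)}.$$
An interval of scale $i$ is a set of $\lfloor M_i\rfloor$ consecutive integers, labelled by $i$. Mark each interval of scale $i$ with probability $q_i$, all marks being independent. Set $Z_t=1$ if and only if $t$ lies in a marked interval.

Claim (a) follows from $P(Z_0=1)\le\sum_iM_iq_i$. Claim (c) follows because one particular interval of scale $i_*$ covers $\{0,\dots,L\}$, and $\log^2M_{i_*}\le\log^2L+C\log N$.

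*A covariance bound.* Let $U$ and $V$ be bounded functions of $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ respectively, with $\mathrm EU^2=\mathrm EV^2=1$. Write $\mathrm E(U\mid Z)=\bar U(Z)$ and $\mathrm E(V\mid Z)=\bar V(Z)$. Conditional independence gives $\mathrm{Cov}(U,V)=\mathrm{Cov}(\bar U,\bar V)$.

For an interval $\mathcal I$, let $q_{\mathcal I}$ be its marking probability. Let $\nabla_{\mathcal I}\bar U$ be the value of $\bar U$ with $\mathcal I$ marked minus its value with $\mathcal I$ unmarked. Reveal the marks one at a time, as in the martingale proof of the Efron-Stein (1981) inequality. The increment of $\bar U$ at $\mathcal I$ is the centred mark times a conditional expectation of $\nabla_{\mathcal I}\bar U$. Its squared $\mathcal L^2$ norm is thus at most $q_{\mathcal I}\|\nabla_{\mathcal I}\bar U\|_2^2$. The same holds for $\bar V$, and orthogonality of the increments gives
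$$|\mathrm{Cov}(U,V)|\le\sum_{\mathcal I}q_{\mathcal I}\|\nabla_{\mathcal I}\bar U\|_2\|\nabla_{\mathcal I}\bar V\|_2.\tag{3}$$
Only intervals containing both $0$ and $k$ contribute. Such an interval has the form $[1-\ell,\,k+\ell'-1]$ with $\ell,\ell'\ge1$. If its scale is $i$, then $M_i\ge k+1$ and $\ell+\ell'\le M_i$.

*Focus on $\nabla_{\mathcal I}\bar U$.* Let $Z^\ell$ be $Z$ with the coordinates $1-\ell,\dots,0$ set to one. Let $\Omega_\ell$ be the event that no marked interval contains both $-\ell$ and $0$. Define
$$\phi_\ell^2=\mathrm E\{\bar U(Z^\ell)^21_{\Omega_\ell}\}.$$
Off $\Omega_\ell$, the dates $1-\ell,\dots,0$ are covered by another interval, so $\nabla_{\mathcal I}\bar U=0$. The value of $\bar U$ with $\mathcal I$ unmarked has second moment at most $1/(1-q_{\mathcal I})\le4$. Hence $\|\nabla_{\mathcal I}\bar U\|_2\le\phi_\ell+2$.

We bound $\phi_\ell$ in two ways. Call $\ell$ *short* if $\ell\le M$, and *long* otherwise.

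- Given $Z$, passing from $Z$ to $Z^\ell$ changes at most $\ell$ factors of the law of $\xi$ from $\mu_0$ to $\mu_1$. The likelihood ratio has second moment at most $e^{D\ell}$. By the Cauchy-Schwarz inequality, $\phi_\ell^2\le e^{DM}$ for short $\ell$. For these $\ell$ put $p_\ell=e^{-DM}/M$.
- For long $\ell\le M_{i_*}$, let $i(\ell)$ be the first index with $M_i\ge\ell$, and put $p_\ell=q_{i(\ell)}$. Let $\mathcal I_\ell$ be the interval of scale $i(\ell)$ starting at $1-\ell$; it contains $0$. The variable $\bar U(Z^\ell)1_{\Omega_\ell}$ does not depend on the mark of $\mathcal I_\ell$, and it equals $\bar U(Z)1_{\Omega_\ell}$ when $\mathcal I_\ell$ is marked. Thus
$$p_\ell\phi_\ell^2=\mathrm E\big[\bar U(Z)^2\,1\{\mathcal I_\ell\text{ is marked}\}\,1_{\Omega_\ell}\big].$$
The events on the right are disjoint as $\ell$ varies, so these terms add up to at most one.

It follows that $\sum_\ell p_\ell\phi_\ell^2\le2$. Since also $\sum_\ell p_\ell\le2$, we get $\sum_\ell p_\ell(\phi_\ell+2)^2\le20$. Reversing time gives the same bound for $\bar V$.

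*Summation over scales.* At a fixed scale, each of $\ell$ and $\ell'$ determines the interval. The Cauchy-Schwarz inequality therefore turns (3) into
$$|\mathrm{Cov}(U,V)|\le20\sum_{i:\,M_i\ge k+1}\ \max_{\ell+\ell'\le M_i}\frac{q_i}{\sqrt{p_\ell p_{\ell'}}}.\tag{4}$$

Suppose first that one of $\ell,\ell'$ is short. The weight $p$ of the other is at least $q_i$. The ratio in (4) is then at most $(\kappa Me^{DM})^{1/2}\le2N^{-a-2}$.

Suppose next that both are long. Then $M_{i(\ell)}+M_{i(\ell')}\le(1+\iota)M_i$. As $g$ is increasing and concave on $[\mathrm e,\infty)$, the ratio is at most
$$\exp\big[-g(M_i)+g\{(1+\iota)M_i/2\}\big]=e^{c_*\Delta^2}M_i^{-a-\iota}.$$

The sum in (4) is empty if $k+1>6N$. Otherwise it yields
$$|\mathrm{Cov}(U,V)|\le CN^{-a-2}\log N+CM^{-\iota}(k+1)^{-a}\le(k+1)^{-a},$$
provided that $M_*$ is large. This proves (b). ∎

## C Proofs of the main asymptotic results

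### C.1 Preliminaries

*Variance of sums.* Let $\{Y_t\}$ be Hilbert-valued, with $\mathrm E\|Y_t\|^2\le\sigma^2$ and $\rho_Y(k)\le Ak^{-a}$. Apply the definition of $\rho_Y$ to each coordinate, and then the Cauchy-Schwarz inequality. The covariance $\mathrm E\langle Y_s-\mathrm EY_s,Y_t-\mathrm EY_t\rangle$ is at most $\sigma^2\rho_Y(|s-t|)$ in absolute value. As $a>1$, any $L$ consecutive terms satisfy
$$\mathrm E\Big\|\sum_t(Y_t-\mathrm EY_t)\Big\|^2\le C\sigma^2L.\tag{5}$$

Conditioning on the PDFs gives $\rho_{\boldsymbol X}\le\rho_f$, as in Proposition 1(ii) of Ferraty and Shang (2025). A sequence of functions of $(\boldsymbol X_t,\boldsymbol X_{t+1})$ therefore has mixing coefficients at most $2^aAk^{-a}$.

*Bias.* Let $b=(1+\nu/8)h$, $w=\mathrm EW_1$ and $m_b=\mathrm E(W_1\widehat f_2)/w$. By (H3), (H4) and Markov's inequality, for large $N$,
$$w\ge c_K\{\pi(h)-64\delta_N^2/(\nu h)^2\}\ge c_K\pi(h)/2.$$
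Decompose
$$\widehat f_2-m(f)=(\widehat f_2-f_2)+\{f_2-m(f_1)\}+\{m(f_1)-m(f)\}.$$
The middle term contributes nothing to $\mathrm E[W_1\{\widehat f_2-m(f)\}]$, since the conditional mean of $W_1$ given the process is a function of $f_1$. When $W_1>0$, we have $\|f_1-f\|\le b+\|\widehat f_1-f_1\|$. The Cauchy-Schwarz inequality and $W_1^2\le W_1$ now give, for large $N$,
$$\|m_b-m(f)\|\le\lambda b+2\delta_N/\sqrt w\le(\lambda+\nu/4)h.$$

*Fluctuation.* Let $\mathcal I$ consist of $L$ consecutive dates. Then $\|\widehat m_{\mathcal I}-m_b\|\le\nu h/5$ unless one of the following two events occurs:
$$\Big|\sum_{t\in\mathcal I}(W_t-w)\Big|\ge\frac{Lw}2,\qquad\Big\|\sum_{t\in\mathcal I}W_t(\widehat f_{t+1}-m_b)\Big\|\ge\frac{Lw\nu h}{10}.\tag{$*$}$$
The summands are centred. Their norms are at most $1$ and $2R$, and their second moments are at most $w$ and $4R^2w$. By (5) and Chebyshev's inequality, uniformly over $\mathcal P$,
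$$P(\|\widehat m_{\mathcal I}-m_b\|>\nu h/5)\le C_0N_h/L,\tag{6}$$
where $C_0$ depends only on $a,A,R,c_K$ and $\nu$.

### C.2 Proof of Theorem 3

*Proof of (i).* We may assume that $\eta<1$ and $P(N,x)>0$. Apply Lemma 2 with $\zeta=\eta$ and $M=N^\eta$. Write
$$u=\log N,\qquad v=\log x,\qquad s=\log(1/\sigma^2),\qquad d=\log(LT)-v.$$
As $LT\le N$, we have $d\le u-v$. By (a),
$$\log L-d-\eta u\le\log y\le\log L+\log2,$$
so $d\ge-2\eta u$ for large $N$.

If the second alternative of (b) holds, then (5) gives $N^{-\eta}\le C\sigma^2L/y^2$. With the lower bound on $\log y$, this yields $\log L\le2d-s+3\eta u+\log C$. Under either alternative, therefore,
$$\log L\le(2d-s)_++4\eta u.$$
Consequently,
$$\log^2(LT)-\log^2L\ge F(d)-32\eta u^2,\qquad F(d)=(v+d)^2-(2d-s)_+^2.$$

On $[0,s/2]$ we have $F\ge v^2$, and on $[s/2,\infty)$ the function $F$ is concave. Hence $F(d)\ge\min\{v^2,F(u-v)\}$ for $0\le d\le u-v$. For $-2\eta u\le d<0$, we have $F(d)\ge v^2-4\eta u^2$. Finally,
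$$F(u-v)=\log^2N-\log_+^2(\sigma^2N^2/x^2).$$
Part (c) of Lemma 2 now gives the claim, with $\eta$ replaced by a multiple of $\eta$ that depends only on $a$. This suffices, since $\eta$ is arbitrary.

*Proof of (ii).* Part (i) with $\sigma=1$ and $x=N^\gamma$ gives the exponent $\min\{\gamma^2,1-4(1-\gamma)^2\}$, which is the stated function of $\gamma$.

For the converse, apply Lemma 3 on $\{-1,1\}$, with $\mu_0$ uniform and $\mu_1$ of mean $\beta$. Then $D=\log(1+\beta^2)$. We use two choices:
$$(\beta,M,L)=\big(1,\ \sqrt{\log N},\ \lceil8N^\gamma\rceil\big),\qquad(\beta,M,L)=\big(8N^{\gamma-1},\ N^{2-2\gamma},\ N\big).$$
In both cases $DM=o(\log^2N)$. Put $Y_t=(\xi_t-\mathrm E\xi_0)/2$, noting that $|\mathrm E\xi_0|\le N^{-3}$.

Given any $Z$ with $Z_0=\dots=Z_L=1$, the sum $\sum_{t=1}^N\xi_t$ has mean at least $8N^\gamma$ and variance at most $N$. So $\sum_{t=1}^NY_t\ge N^\gamma$ with conditional probability at least $1/2$ for large $N$. Lemma 3(c) gives the exponents $\gamma^2$ and $1-4(1-\gamma)^2$ for the two choices, after letting $\eta\to0$. ∎

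### C.3 Proof of Theorem 1: upper bounds

Call a block *bad* if its estimator is farther than $\nu h/5$ from $m_b$. Take $C_1=2^{33}C_0$. By (6), each block is bad with probability at most $2^{-33}$.

Suppose that fewer than half of the blocks are bad. The ball of radius $2\nu h/5$ about any good estimator then contains a majority of the estimators. The ball defining $\check m_N$ has no larger radius, and it contains a good estimator. Hence $\|\check m_N-m_b\|\le3\nu h/5$, and $\|\check m_N-m(f)\|<(\lambda+\nu)h$. It remains to bound the probability $P_N$ that at least half of the blocks are bad.

Divide the blocks into consecutive groups of $G$. Call a group bad if at least $G/4$ of its blocks are bad. A bad group contains $2^l\ge G/16$ pairwise non-adjacent bad blocks, for an integer $l$ depending only on $G$. The data used by non-adjacent blocks are at least $M$ dates apart. For large $N$ we have $AM^{-a}\le M^{-1}\le4^{-G}$. A union bound and Lemma 1 give
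$$P(\text{a given group is bad})\le2^G\max\{(2^{-32})^{G/16},AM^{-a}\}\le2^{-G}.\tag{7}$$
If at least half of the blocks are bad, then at least a third of the groups are bad.

*Proof of (i).* Markov's inequality gives $P_N\le3\cdot2^{-G}$. By (H5), $\log M\ge c\log N\ge cJ_N$, so $G\ge cJ_N$. The bound follows because $J_N\to\infty$.

*Proof of (ii).* Now $G=\lfloor\log_4M\rfloor$. A group covers $M'=GM\asymp N_h\log N$ dates, and $2^{-G}\le N^{-c_0}$ for some $c_0>0$.

Let $Y_t=1$ if $t$ belongs to a bad group, and $Y_t=0$ otherwise. For $k\ge4M'$,
$$\rho_Y(k)\le A(k-2M')^{-a}\le2^aAk^{-a}.$$
Since $BM\ge N/2$, we have $P_N\le P(N,N/6)$, which we may assume to be positive.

Fix $\zeta\in(0,c_0/2)$ such that $M'\ge N^\zeta$ for large $N$, and let $\eta<c_0/2$. Apply Lemma 2 with $x=N/6$, with $4M'$ in place of $M$, and with $2^aA$ in place of $A$. By (a) and $LT\le N$, we have $y/L\ge N^{-\eta}/6$. Markov's inequality gives
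$$P(L,y)\le12N^{\eta-c_0}\le N^{-\zeta}.$$
The first alternative of (b) must therefore hold, so $4M'\le L<4KM'$.

Part (a) also gives $LT\ge(N/12)(L/N)^\eta$, whence
$$\log^2(LT)\ge\log^2N-2\eta\log N\log(N/L)-C\log N.$$
Moreover, $\log^2L=\log^2(N_h\log N)+O(\log N)$ and $c_a\log N\log(N/L)\le\Psi_N+O(\log N)$. Part (c) now yields
$$\log P_N\le-\{1-(2+1/c_a)\eta\}\Psi_N+O(\log N).$$
We have $\Psi_N/\log N\to\infty$, the bound is uniform over $\mathcal P$, and $\eta$ is arbitrary. ∎

### C.4 Proof of Theorem 1: lower bounds

*A family of processes in $\mathcal P$.* Put $p=2\pi(h)$. For $|\beta|\le(\lambda-\nu/2)h/r$, let $\mu^\beta$ be the law on $\{-1,0,1\}$ with
$$\mu^\beta(\pm1)=p(1\pm\beta)/2,\qquad\mu^\beta(0)=1-p.$$
Let $\xi$ be either an independent sequence with law $\mu^\beta$, or a process from Lemma 3 with $\mu_0=\mu^\beta$. Define $f_t=f+s_te$, where
$$s_t=\begin{cases}h+r\xi_{t-1},&\xi_{t-1}\ne0,\\0,&\xi_{t-1}=0,\ \xi_t\ne0,\\h,&\xi_{t-1}=\xi_t=0.\end{cases}$$
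We check that this process belongs to $\mathcal P$ for large $N$.

- *(H1).* The process is stationary and lies in the prescribed segment. For $k\ge2$, $\rho_f(k)\le\rho_\xi(k-1)\le k^{-a}$. The case $k=1$ is trivial.
- *(H2).* Write $\varphi(s)=\mathrm E(s_{t+1}\mid s_t=s)$. For independent $\xi$,
$$\varphi(0)=h+\beta r,\qquad\varphi(h)=(1-p)h,\qquad\varphi(h\pm r)=(1-p+p^2)h+p\beta r.$$
For a process from Lemma 3, the law of three consecutive $\xi_t$ differs from the product law by at most $3N^{-3}$ in total variation. Each value of $s_t$ has probability at least $cp$, and $ph\ge1/N$. The four conditional means therefore change by $O(N^{-3}/p)=o(h)$.

  Extend $\varphi$ by linear interpolation, keeping it constant outside $[h-r,h+r]$. Its slope is at most $\lambda-\nu/2+o(1)$ in absolute value on $[0,h]$, and is $O(h)$ elsewhere. So $m(g)=f+\varphi(\langle g-f,e\rangle)e$ is a $\lambda$-Lipschitz regression operator, and
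$$m(f)=f+\{h+\beta r+o(h)\}e.\tag{8}$$
- *(H3).* For $u\le h$, use $P(s_t=0)\ge p(1-p)-2N^{-3}\ge\pi(h)$. For $u>h$, use $P(s_t\in\{0,h\})\ge1-p-N^{-3}\ge\pi(u_0)$.

Now fix $\beta=(\lambda-\nu/2)h/r$, and take $\mu_0=\mu^{-\beta}$ and $\mu_1=\mu^\beta$. Then
$$D=\log\Big(1+\frac{4p\beta^2}{1-\beta^2}\Big)\le\frac C{N_h}.$$
Let $P^+$ be the model in which $\xi$ is independent with law $\mu_1$. Let $P^-$ be either kind of model with base law $\mu_0$. By (8), their values of $m(f)$ are more than $2(\lambda-\nu)h$ apart. An estimator cannot be within $(\lambda-\nu)h$ of both. Under both models, the PDFs and the samples are generated from $\xi_0,\dots,\xi_{N+1}$ by the same mechanism.

*Proof of (i).* Let $\xi$ be independent under $P^-$ as well. The Kullback-Leibler divergence between the two laws of the data is at most $(N+2)D\le CJ_N$. For every event $E$, the Bretagnolle-Huber inequality states that $P^+(E)+P^-(E^c)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). One of the two error probabilities is thus at least $\frac14e^{-CJ_N}$, which suffices because $J_N\to\infty$.

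*Proof of (ii).* Construct $P^-$ by Lemma 3, with $M=N_h\log N$ and $L=N+1$. Then $DM=O(\log N)$, and
$$q:=P^-(Z_0=\dots=Z_{N+1}=1)\ge\exp\{-(1+\eta/c_a)\Psi_N-C\log N\}.$$
On this event, the data have exactly their law under $P^+$. So $P^-(E)\ge qP^+(E)$ for every event $E$ determined by the data.

Let $E$ be the event that a given estimator is within $(\lambda-\nu)h$ of the value of $m(f)$ under $P^+$. If $P^+(E)\le1/2$, the estimator fails under $P^+$ with probability at least $1/2$. Otherwise it fails under $P^-$ with probability at least $q/2$. Letting $\eta\to0$ completes the proof. ∎

### C.5 Proof of Theorem 2

*Proof of (i).* Take $L=N$ in $(*)$, and divide the second sum by $2R$. Both events are then covered by Theorem 3(i), with $2^aA$ in place of $A$, $\sigma^2=w$, and $x=cNwh$. Since $w\ge c_K\pi(h)/2$,
$$\log x\ge\{1-\theta+\omega-o(1)\}\log N,\qquad\sigma^2N^2/x^2\le CN_h.$$
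Each event therefore has probability at most $\exp[-\{\Xi-o(1)\}\log^2N]$. Outside them, the error is less than $(\lambda+\nu)h$.

*Proof of (ii).* Theorem 1(ii) gives the lower bound with exponent $c_a(1-\theta^2)$. It remains to obtain the exponent $c_a(1-\theta+\omega)^2$. For each $N$ we distinguish two cases, using the processes of Appendix C.4.

*Case $b\ge h$.* Use $P^+$. All dates with $s_t\in\{0,h\}$ have weight at least $c_K$, so $\sum_tW_t\ge c_KN/2$ with probability tending to one. The formulae for $\varphi$ give $\mathrm E\{W_t(s_{t+1}-h)\}=O(ph)$. The variables $W_t(s_{t+1}-h)$ are 2-dependent, with second moments $O(p)$. Hence
$$\widehat m_{N,b}=f+\big\{h+O_P\big(ph+\sqrt{p/N}\big)\big\}e=f+\{h+o_P(h)\}e.$$
By (8), the error is $\{\lambda-\nu/2+o_P(1)\}h$. It exceeds $(\lambda-\nu)h$ with probability tending to one, uniformly in $b\ge h$.

*Case $b<h$.* Only the dates with $s_t=0$ receive weight. Whenever there is such a date,
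$$\widehat m_{N,b}=f+(h+rQ_1/Q_2)e,\qquad Q_1=\sum_{t=1}^N1\{\xi_{t-1}=0\}\xi_t,\qquad Q_2=\sum_{t=1}^N1\{\xi_{t-1}=0\}|\xi_t|.$$
Apply Lemma 3 with $\mu_0=\mu^0$, with $\mu_1$ uniform on $\{0,1\}$, and with
$$M=\sqrt{\log N},\qquad L=\lceil128Nph/r\rceil.$$
Here $D\le\log(1/p)\le\log N$, so $DM=o(\log^2N)$. Also $\log L=\{1-\theta+\omega+o(1)\}\log N$, and $L\le Np$ for large $N$. By (8), $m(f)=f+\{h+o(h)\}e$.

Condition on any $Z$ with $Z_0=\dots=Z_L=1$, and put $n_1=\sum_{t=1}^NZ_t\ge L$. The summands of $Q_1$ are conditionally 1-dependent, and
$$\mathrm E(Q_1\mid Z)\ge n_1/4,\qquad\mathrm{Var}(Q_1\mid Z)\le3(Np+n_1),\qquad\mathrm E(Q_2\mid Z)\le Np+n_1.$$
Furthermore, $(Np+n_1)/n_1^2\le C/J_N+1/L\to0$. With conditional probability at least $1/2$, we therefore have both $Q_1\ge n_1/8$ and $Q_2\le4(Np+n_1)$. On that event,
$$\frac{rQ_1}{Q_2}\ge\frac{rL}{32(Np+L)}\ge2h,$$
so the error exceeds $(\lambda-\nu)h$. By Lemma 3(c), this happens with probability at least
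$$\tfrac12\exp\{-(c_a+\eta)\log^2L-o(\log^2N)\}.$$
Letting $\eta\to0$ completes the proof. ∎
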